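# Quantum state estimation with unitarily invariant error: a classification of finite measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the informationally complete measurements with finitely many outcomes whose mean-square Hilbert–Schmidt error under optimal reconstruction (the Cramér–Rao bound) is unitarily invariant. The classification holds in every complex dimension $d\ge2$, for outcomes of any rank. Up to trivial redundancies, such a measurement is an equal-weight mixture of a complete family of mutually unbiased measurements, each having linearly independent outcomes and an equal-norm dual basis. Its scaled error is at least $(d+1)(d-\operatorname{tr}\rho^2)$, and equality for all states characterizes complete sets of mutually unbiased bases. The theorem makes Zhu's conjecture on rank-one balanced measurements equivalent to a nonexistence statement for equiangular tight frames. We thereby prove the conjecture for $d=2,3$, for every $d$ between twin primes, and in all dimensions for mixtures of orthonormal bases. The general statement on frames remains open.

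## I. INTRODUCTION

When nothing is known about the eigenbasis of a quantum state, it is natural to estimate it with a measurement that performs equally well in all bases. For the canonical linear estimator this is easy to arrange: every weighted 2-design has a unitarily invariant mean-square error (MSE) [1], and every 3-design reproduces the whole MSE matrix of the covariant measurement [2]. That estimator wastes information, however, when the measurement is overcomplete. The best linear unbiased estimator attains the Cramér–Rao bound and can be much more efficient [3]. Its MSE is a rational function of the state, whose degree may grow with the number of outcomes. Which finite measurements make this function unitarily invariant?

Symmetric informationally complete (SIC) measurements do, and so do complete sets of mutually unbiased bases (MUB) [4,5]. Zhu found that the qubit measurements built from the cube, dodecahedron, and icosahedron do not, and suggested that the property might single out SIC and MUB [3]. He then solved the problem for measurements with exactly $d^2$ outcomes and formulated a conjecture for rank-one measurements [6]. Generalizations of SIC and MUB have since been constructed [7–9], and uniform lower bounds on the Fisher information of designs have been derived [10]. These works do not determine which overcomplete measurements have an invariant error.

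Here we give the full classification, with no assumption on the number, ranks, or weights of the outcomes. Invariance leaves room for a function of $d-1$ spectral variables. We show that finiteness forces this function to be quadratic in the state and allows at most $2(d^2-1)$ essentially different outcomes. Complete sets of MUB, where they exist, are the most efficient measurements in this class. Near pure states, every member of the class has an error at least $(d+1)/2$ times that of the covariant measurement.

The proof concerns the poles of the MSE, which are the eigenvalues of a linear family of real symmetric matrices. We show that when these eigenvalues are invariant, an infinitesimal unitary transformation moves the eigenvectors by a polynomial matrix, which degree considerations then force to be trivial. Such rigidity is familiar for symmetric determinantal representations of smooth curves [11]. Our determinants can be reducible and highly singular, and controlling their singularities is the main task. We use Varchenko's reality argument for critical points [12] and the geometry of the Horn–Kapranov map [13]. The determinant is a version of Forsgård's cuspidal form [14], and the block structure in Appendix B is adapted from the description of dual defective toric varieties by Furukawa and Ito [15].

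Section II states the classification and derives its consequences. Section III reduces it to a theorem on the poles, which is proved in Sec. IV with two lemmas deferred to the appendices. Section V is a summary.

## II. MEASUREMENTS WITH UNITARILY INVARIANT ERROR

### A. Optimal reconstruction

Let $\{\Pi_\xi\}_{\xi=1}^n$ be an informationally complete (IC) measurement on $\mathbb C^d$, where $d\ge 2$, and put $m=d^2-1$. A bar denotes the traceless part of an operator. At a full-rank state $\rho$, the scaled MSE of the optimal reconstruction is [3]

$$
\mathcal E(\rho)=\operatorname{Tr}\bar{\mathcal F}(\rho)^{-1},\qquad 
\bar{\mathcal F}(\rho)=\sum_\xi\frac{|\bar\Pi_\xi\rangle\!\rangle\langle\!\langle\bar\Pi_\xi|}{\operatorname{tr}(\Pi_\xi\rho)},\tag{1}
$$

where the inverse is taken on traceless operators. Following Ref. [6], the measurement is *quasi-balanced* if $\mathcal E(U\rho U^\dagger)=\mathcal E(\rho)$ for all such $\rho$ and all unitaries $U$. It is *balanced* if, in addition, $\bar{\mathcal F}(I/d)$ is a scalar on traceless operators.

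Merging proportional outcomes does not change $\mathcal E$. Discarding an outcome proportional to $I$ and renormalizing multiplies $\mathcal E$ by a constant. We therefore assume throughout that the measurement is *reduced*: no outcome is proportional to another outcome or to $I$.

### B. Classification

**Theorem 1.** *A reduced IC measurement on $\mathbb C^d$ with finitely many outcomes is quasi-balanced if and only if its outcomes are $M_{aj}/r$, with $1\le a\le r$ and $1\le j\le n_a$, where each $\{M_{aj}\}_j$ is a measurement with $n_a\geq2$ linearly independent outcomes and the following conditions hold.*

1. *For $a\ne b$, $\operatorname{tr}(M_{aj}M_{bk})=\operatorname{tr}(M_{aj})\operatorname{tr}(M_{bk})/d$.*
2. *The family is complete: $\sum_a(n_a-1)=d^2-1$.*
3. *For each $a$, the basis $\{D_{aj}\}_j$ dual to $\{M_{aj}\}_j$ in its span has constant norm, say $\operatorname{tr}D_{aj}^2=R_a^2+1/d$.*

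*In that case*

$$
\mathcal E(\rho)=r\Big[\sum_aR_a^2+\frac1d-\operatorname{tr}\rho^2\Big].\tag{2}
$$

In particular, $n=d^2-1+r\le2(d^2-1)$. If the outcomes have rank one, then $n_a\ge d$, so $n\le d^2+d$.

### C. Optimality of MUB

**Corollary 1.** *Every reduced finite quasi-balanced measurement satisfies*

$$
\mathcal E(\rho)\ge(d+1)(d-\operatorname{tr}\rho^2).\tag{3}
$$

*Equality holds at a state $\rho\neq I/d$ if and only if the measurement is a complete set of MUB with equal weights.*

*Proof.* Fix $a$, suppress it in $M_{aj}$ and $D_{aj}$, and put $q_j=\operatorname{tr}M_j/d$. Let $f_a=\sum_j|\bar M_j\rangle\!\rangle\langle\!\langle\bar M_j|/q_j$, regarded as an operator on its $(n_a-1)$-dimensional support. Duality gives $\operatorname{tr}D_j=1$ and

$$
f_a\bar D_j=\bar M_j/q_j,\qquad R_a^2=\sum_jq_j\operatorname{tr}\bar D_j^2=\operatorname{Tr}f_a^{-1}.\tag{4}
$$

Since $\operatorname{tr}M_j^2\le\min\{(\operatorname{tr}M_j)^2,\operatorname{tr}M_j\}$, we have $\operatorname{Tr}f_a\le d(\min\{d,n_a\}-1)$. Hence

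$$
R_a^2\ge\frac{(n_a-1)^2}{d(\min\{d,n_a\}-1)}.
$$

If $r\ge d+1$, use $\sum_aR_a^2\ge m/d$ in Eq. (2). If $r\le d+1$, use $r\sum_aR_a^2\ge m^2/[d(d-1)]$, which follows by the Cauchy inequality. Both cases give Eq. (3).

Equality at $\rho\ne I/d$ forces $r=d+1$, $n_a=d$, and $M_{aj}^2=M_{aj}$. These are the conditions for a complete set of MUB, which does attain the bound. ∎

In the pure-state limit the bound is $d^2-1$, whereas the covariant measurement achieves $2(d-1)$ [3].

### D. Balanced measurements and Zhu's conjecture

Zhu conjectured that SIC measurements and complete sets of MUB are the only finite rank-one balanced measurements [6]. To address this, recall that $r$ sets of $N$ unit vectors in $\mathbb C^d$ are *mutually unbiased equiangular tight frames* (ETFs) if the squared overlaps are $(N-d)/[d(N-1)]$ within each set and $1/d$ between sets. Fickus and Mayo showed that $r(N-1)\le d^2-1$ [8]. We call the family *complete* when equality holds. The cases $N=d^2$ and $N=d$ are SIC and MUB.

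**Corollary 2.** *A reduced finite rank-one IC measurement is balanced if and only if it is a complete family of mutually unbiased ETFs with equal weights. Zhu's conjecture thus holds in dimension $d$ if and only if no such family has $d<N<d^2$. In particular, it holds for $d=2,3$ and whenever $d-1$ and $d+1$ are prime.*

*In every dimension, a random choice among finitely many orthonormal bases is quasi-balanced only if it is a uniform choice from a complete set of MUB.*

*Proof.* For rank-one outcomes, $\operatorname{Tr}f_a=d(d-1)$. Also $\bar{\mathcal F}(I/d)=r^{-1}\bigoplus_af_a$. This is a scalar exactly when all $n_a$ equal some $N$ and $f_a=d(d-1)/(N-1)$. Write $M_j=dq_j|\psi_j\rangle\langle\psi_j|$. By Eq. (4), duality then reads

$$
\delta_{jk}=q_k\Big[1+\frac{N-1}{d-1}\big(d|\langle\psi_j|\psi_k\rangle|^2-1\big)\Big].
$$

This gives $q_k=1/N$ and the ETF overlaps. The same computation proves the converse.

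An ETF with $N\ge d+2$ satisfies $N\le(N-d)^2$ [8], so $N=d+2$ is impossible for $d>2$. In the listed dimensions, this and the divisibility of $d^2-1$ by $N-1$ leave only $N=d$ and $N=d^2$.

Finally, in Theorem 1 a linear combination of outcomes is proportional to $I$ only if its coefficients depend on $a$ alone. An orthonormal basis among the outcomes must therefore be one of the $r$ constituent measurements. ∎

The additional condition in the definition of a balanced measurement is needed in the conjecture. When $d-1$ is a prime power, a Singer difference set gives an ETF of $d^2-d+1$ vectors unbiased to the standard basis [16]. Measuring this ETF or the basis, each with probability $1/2$, is quasi-balanced by Theorem 1. This measurement is overcomplete and has rank one, but is neither SIC nor MUB.

## III. POLES OF THE MEAN-SQUARE ERROR

### A. A linear family of symmetric matrices

Put $w_\xi=\operatorname{tr}\Pi_\xi/d$. We regard $\mathbb C^n$ as the algebra of functions on the outcomes, with the *bilinear* form $\langle f,g\rangle=\sum_\xi w_\xi f_\xi g_\xi$. Orthogonality and transposes refer to this form unless stated otherwise. For a set $J$ of outcomes, $1_J$ is its indicator, $w_J=\sum_{\xi\in J}w_\xi$, and $\Pi(J)=\sum_{\xi\in J}\Pi_\xi$.

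Identify a complex matrix $X$ with the function $x_\xi=\operatorname{tr}(\Pi_\xi X)/w_\xi$. Hermitian matrices become real functions, and $I/d$ becomes the constant $1$. Let $V$ be the image of the traceless matrices, and put

$$
W=V^\perp=\Big\{g:\sum_\xi g_\xi\Pi_\xi\in\mathbb CI\Big\},\qquad 
W_0=W\cap1^\perp=\Big\{g:\sum_\xi g_\xi\Pi_\xi=0\Big\}.
$$

Let $P$ and $Q$ be the orthogonal projectors onto $V$ and $W$. For $x\in V$, and for $p$ without zero coordinates, define the symmetric operators

$$
A_xg=Q(xg)\quad(g\in W),\qquad F_py=P(y/p)\quad(y\in V).
$$

Then $F_p$ is the Fisher information operator. Since $A_x1=0$, we have $A_x=0\oplus A_x^0$ with $A_x^0$ acting on $W_0$. Put $\chi(t,x)=\det(t+A_x)$.

Let $\|y\|^2=\langle y,\Omega y\rangle$ be the squared Hilbert–Schmidt norm of a real $y\in V$. The MSE extends to the homogeneous rational function $\mathcal E(t+x)=\operatorname{Tr}(\Omega F_{t+x}^{-1})$. For real $x$, let $g_i$ be real orthonormal eigenvectors of $A_x$ with eigenvalues $\lambda_i$. Taking a Schur complement and using $P(xg_i)=(x-\lambda_i)g_i$ gives

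$$
\mathcal E(t+x)=\operatorname{Tr}[\Omega P(t+x)P]-\sum_i\frac{\|(x-\lambda_i)g_i\|^2}{t+\lambda_i}.\tag{5}
$$

From now on, *invariant* means invariant under unitary conjugation of $x$.

**Lemma 1.** *If the measurement is quasi-balanced, then $\chi$ is invariant.*

*Proof.* A generic real $x$ has distinct coordinates, because the measurement is reduced. If $(x-\lambda_i)g_i=0$, then $g_i\in W$ is supported on one outcome, which would be proportional to $I$. So all numerators in Eq. (5) are positive, and the poles in $t$ are exactly the roots of $\chi$. The squarefree part of $\chi$ is therefore invariant. The unitary group is connected, so it fixes each irreducible factor, normalized to be monic in $t$. ∎

A *block partition* is a partition of the outcomes into sets $J$ with $1_J\in W$, that is, with $\Pi(J)=w_JI$. Each block has at least two elements. We write $r$ for the number of blocks and $\mathcal B\subseteq W$ for the algebra of functions constant on blocks.

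**Theorem 2.** *If $\chi$ is invariant for a reduced finite IC measurement on $\mathbb C^d$, then there is a block partition with one of the following properties.*

*(i) $W=\mathcal B$.*

*(ii) There are $m+1$ blocks, each with two elements, and $F_x=0$ for generic $x\in V$. There are real linear forms $u_J$ on $V$ with $\sum_Jw_Ju_J=0$ and $\sum_Jw_Ju_J^2=c\operatorname{tr}X^2$, where $c>0$.*

Case (ii) occurs for the qubit cube measurement.

### B. Proof of Theorem 1

We first show that case (ii) is never quasi-balanced. The forms $u_J$ identify $V$ with the hyperplane $\sum_Jw_Ju_J=0$, and both coordinates of $x$ in the block $J$ are multiples of $u_J(x)$. Since $F_x=0$,

$$
\langle y,F_{t+x}y\rangle=-t\sum_Jw_J\frac{u_J(y)^2}{u_J(x)^2}+O(t^2).
$$

Inverting this diagonal form on the hyperplane gives

$$
-c\lim_{t\to0}t\,\mathcal E(t+x)=\sum_Ju_J^2-\frac{\sum_Jw_Ju_J^4}{\sum_Jw_Ju_J^2}.
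$$

If $\mathcal E$ were invariant, the quartic $(\sum u_J^2)(\sum w_Ju_J^2)-\sum w_Ju_J^4$ would be a linear combination of $\operatorname{tr}X^4$ and $(\operatorname{tr}X^2)^2$. Its gradient would then vanish at every complex $X$ with $X^2=0$. At such a point $\sum w_Ju_J^2=0$, and

$$
4u_J^3=2u_J\sum_Ku_K^2+\mu
$$

with a Lagrange multiplier $\mu$. Thus the $u_J$ take at most three values. For each grouping of the blocks into at most three sets, the equations $\sum w_Ju_J=\sum w_Ju_J^2=0$ leave at most two lines. But the variety $X^2=0$ has dimension at least two, a contradiction.

In case (i), $A_x=0$ and $V=\bigoplus_JV_J$, where $V_J$ consists of the functions of mean zero supported on $J$. For $\xi\in J$, put $\Theta_\xi=1_{\{\xi\}}/w_\xi-1_J/w_J$. Equation (5) becomes

$$
\mathcal E(1+x)=\sum_\xi w_\xi(1+x_\xi)\|\Theta_\xi\|^2-\sum_J\frac{\|x1_J\|^2}{w_J}.\tag{6}
$$

The quadratic term is invariant exactly when it is a multiple of $\|x\|^2$. This means that the $V_J$ are Hilbert–Schmidt orthogonal and all $w_J$ equal $1/r$. The decomposition $\bigoplus V_J$ is dual to the decomposition into the spans of the $\bar\Pi_\xi$ in each block, so orthogonality is equivalent to condition 1.

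The linear term is invariant exactly when it vanishes, that is, when $\|\Theta_\xi\|^2$ is constant on blocks. The dual basis of $\{r\Pi_\xi\}_{\xi\in J}$ is $I/d+\Theta_\xi/r$, so this is condition 3.

Linear independence within blocks and condition 2 follow from $W=\mathcal B$. Conversely, the conditions of Theorem 1 imply $W=\mathcal B$ by counting dimensions, and Eq. (6) then gives Eq. (2). ∎

## IV. RIGIDITY OF THE POLES

This section and the appendices prove Theorem 2. Throughout, $\chi$ is assumed invariant.

### A. Preliminaries

The *torus* is the set of points with no zero coordinate. An irreducible variety is *real* if its real points are Zariski dense. In local arguments we freely move a generic base point off proper analytic subsets.

The irreducible components of an invariant variety are invariant, and so is the defining polynomial of an invariant hypersurface. The representation $V$ is irreducible, which has two consequences.

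* **(P1)** An invariant subvariety of $V$ of positive dimension lies in no affine hyperplane. Its generic point $x$ therefore lies in the torus, and $\langle1_J,x\rangle=0$ only if $1_J\in W$.
* **(P2)** An invariant hypersurface is not stable under translation along a line.

Let $k\ge1$ be the generic nullity of $A_x$. It equals the multiplicity of the factor $t$ in $\chi$, because $A_x$ is diagonalizable for real $x$. In the torus, $\ker F_x=x\ker A_x$.

On $V$ we use the locally defined map $\Phi(x)=P\log x$. It is constant along rays and satisfies

$$
d\Phi=F_x,\qquad\langle x,d\Phi\rangle=0.\tag{7}
$$

Suppose a linear subspace $L\subseteq V$ meets the torus. Group the outcomes into *classes* $J$, the coordinates in a class being proportional on $L$ to one linear form $\ell_J$. Then $d\Phi|_L=\sum_J(P1_J)\,d\log\ell_J$, which gives:

* **(P3)** $\Phi$ is locally constant on $L$ if and only if the classes form a block partition.

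### B. Nonzero eigenvalues

**Lemma 2.** *Suppose $\langle1_J,u\rangle\ne0$ for every nonempty $J$. Let $\mathcal A\subseteq\mathbb C^n$ be an affine subspace with direction space $L$. Then $p\mapsto\langle u/p,\cdot\rangle|_L$ has finite fibers on the torus of $\mathcal A$.*

*Proof.* Suppose a fiber contains a curve. Some coordinate has a zero on its smooth projective model. Let $s$ be a local parameter there, $v>0$ the largest order of a coordinate, and $J$ the set of coordinates of that order. The coefficient $y$ of $s^v$ in $p(s)$ lies in $L$, so $\langle u/p(s),y\rangle$ is constant. Yet its coefficient of $s^{-v}$ is $\langle1_J,u\rangle\ne0$. ∎

**Lemma 3.** *(a) For generic $x\in V$, the nonzero eigenvalues of $A_x$ are simple.*

*(b) Let $S\subset V$ be an irreducible invariant hypersurface that is a cone and is not real. For generic $x\in S$, the nonzero eigenvalues of $A_x$ have geometric multiplicity one.*

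*Proof.* Let $Z\subset V$ be irreducible and invariant, of codimension $c\in\{1,2\}$. Suppose $1+A_x$ has generic nullity $\kappa\ge2$ on $Z$. We claim that $c=2$ and that $Z$ is real.

Over a dense open subset of $Z$, consider the bundle of pairs $(p,g)$ with $p=1+x$ and $g\in\ker(1+A_x)$. It has dimension $m-c+\kappa$. Since $pg\in V$, the formula $u=p(1+g)$ maps it into $1+V$, and

$$
\langle u/p,y\rangle=0\qquad(y\in V).\tag{8}
$$

On the zero section $u=p$, so by (P1) a generic $u$ in the image satisfies the hypothesis of Lemma 2. The map is thus generically finite. Hence $\kappa=c=2$, and the map is dominant.

Its image therefore contains a strictly positive real $u$, however much we shrink the open subset of $Z$. For this $u$, take $y=\operatorname{Im}p$ in Eq. (8). The imaginary part gives

$$
\sum_\xi w_\xi u_\xi\frac{(\operatorname{Im}p_\xi)^2}{|p_\xi|^2}=0.
$$

So $p$ is real, which proves the claim.

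For (a), a repeated irreducible factor $f\neq t$ of $\chi$ defines the invariant hypersurface $f(1,x)=0$. It is real, because all roots of $f(\cdot,x)$ are real for real $x$. At its real points $1+A_x$ has nullity at least two, contrary to the claim.

If (b) fails, the locus in $S$ where $1+A_x$ has nullity at least two meets the generic line through the origin in $S$. It then contains a component $Z$ of the invariant variety $S\cap\{\chi(1,x)=0\}$, which has pure codimension two. By the claim, $Z$ is real. Since $0\notin Z$, the cone over $Z$ is dense in $S$, so $S$ is real. ∎

### C. Transport of eigenvectors

For Hermitian $H$, let $\theta=\theta_H$ be the vector field $X\mapsto\mathrm i[H,X]$ on $V$. Consider a holomorphic family of matrices $C(x)$, self-adjoint for a nondegenerate symmetric bilinear form. Assume its eigenvalues are generically simple and are annihilated by $\theta$.

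The normalized eigenvectors $g_i$ are defined up to sign, so the equations

$$
\theta g_i=Tg_i\tag{9}
$$

define a single-valued matrix $T(x)$. It is the unique skew-adjoint solution of $\theta C=[T,C]$. Thus $T$ is meromorphic, is rational if $C$ is polynomial, and has poles only on the discriminant.

We call $C$ *tame* along an irreducible invariant hypersurface $S=\{z=0\}$ if $S$ is not a pole of $T$. It suffices that $T$ be holomorphic at one point of $S$. Tameness is preserved by holomorphic orthogonal changes of frame, and can be checked on the summands of a holomorphic orthogonal splitting. It is also unaffected by replacing $C$ with $(C-\mu)/z$ for a scalar $\mu$ with $\theta\mu=0$, since the eigenvectors do not change.

Recall that a matrix is *nonderogatory* if all its eigenspaces are one-dimensional.

**Lemma 4.** *The family $C$ is tame along $S$ in either of the following cases.*

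*(a) It is nonderogatory at a point of $S$.*

*(b) $S$ is real, and near a smooth real point of $S$ the matrices $C(x)$ with real $x$ are real and self-adjoint for a definite form.*

*Proof.* (a) Near that point, $Y\mapsto[Y,C]$ has constant rank. Its image is the orthogonal complement of the powers of $C$ for the trace form. The matrix $\theta C$ lies in this image, because $\theta\operatorname{Tr}C^j=0$. So there is a holomorphic solution $Y$ of $\theta C=[Y,C]$, and its skew-adjoint part is $T$.

(b) We use the reduction process of perturbation theory [17]. Split $C$ according to its distinct eigenvalues at a generic real point of $S$. By diagonalizability, each summand is scalar at nearby real points of $S$, and hence on $S$. It equals $\mu+zC'$, where $\mu$ is its mean eigenvalue and $C'$ again satisfies the hypothesis. For a summand of size at least two, passing to $C'$ lowers the order of the discriminant along $S$. Induction completes the proof. ∎

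### D. The case $k=1$

Here $A^0_x$ is generically invertible, and its spectrum is generically simple by Lemma 3. The following lemma, proved in Appendix A, handles the remaining possible degeneracy.

**Lemma 5.** *Suppose $k=1$. Let $S$ be as in Lemma 3(b), and suppose $A_x^0$ has nullity at least two on $S$. Then $A^0$ is tame along $S$.*

The components of the discriminant of $A^0$ are invariant cones. By Lemmas 3–5, $A^0$ is tame along all of them. So $T$ is polynomial. It is homogeneous of degree zero, hence constant.

Now choose $H$ to be a generic real point of $V$. The field $\theta_H$ vanishes at $H$, so Eq. (9) gives $T(H)=0$. Therefore $T=0$ and $\theta_HA^0=0$ everywhere. These fields span all the $\theta$, so the entries of $A^0$ are invariant linear forms and must vanish. Since $A^0_x$ is generically invertible, $W_0=0$. This is case (i) with one block.

### E. The case $k\ge2$

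For a block partition, write $W=\mathcal B\oplus R$ orthogonally and put $e=\dim R$. Since $\mathcal B$ is an algebra contained in $W$,

$$
A_x=\begin{pmatrix}0&B_x\\B_x^{\mathsf T}&D_x\end{pmatrix},\qquad
\chi=t^{r-e}\det(t^2+tD_x-G_x),\qquad G_x=B_x^{\mathsf T}B_x.\tag{10}
$$

The next lemma is proved in Appendix B.

**Lemma 6.** *If $k\ge2$, there is a block partition for which $k=r-e$, $\det G_x\not\equiv0$, and $G_x$ has nullity one at the generic point of each component of $\{\det G_x=0\}$.*

If $e=0$, we are in case (i). Otherwise consider

$$
C=\begin{pmatrix}D/2&1\\G+D^2/4&D/2\end{pmatrix}
$$

on $R\oplus R$, which is self-adjoint for the form $\langle h_1,h_2'\rangle+\langle h_2,h_1'\rangle$. Its characteristic polynomial is $\det(t+C)=\chi/t^k$. Its eigenvectors are $(h,(\lambda-D/2)h)$, where

$$
(\lambda^2-\lambda D-G)h=0.\tag{11}
$$

For $\lambda\ne0$ these correspond to the eigenvectors $g=(Bh/\lambda,h)$ of $A_x$, and their squared length is $\lambda\langle g,g\rangle$. At real points, the form is therefore definite on the summand of each nonzero eigenvalue. The zero eigenspace is isomorphic to $\ker G$. Lemmas 3, 4, and 6 now show that $C$ is tame along every component of its discriminant, so $T$ is polynomial.

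Under $x\mapsto sx$, the two halves of a normalized eigenvector scale by $s^{-1/2}$ and $s^{1/2}$. The upper right block of $T$ thus has degree $-1$ and vanishes. The upper left block is constant, and it vanishes for generic $H$ because $T(H)=0$. Hence $\theta h_i=0$ for the first half $h_i$ of each normalized eigenvector.

Differentiating Eq. (11) gives $(\lambda_i\theta D+\theta G)h_i=0$. The vectors $(h_i,\lambda_ih_i)$ span $R\oplus R$, so $D$ and $G$ are invariant. In particular, $G$ is a constant matrix times $\operatorname{tr}X^2$. It vanishes on the quadric $\operatorname{tr}X^2=0$, so $e=1$ by Lemma 6.

Let $h$ be a real unit vector in $R$, and put $u_J(x)=\langle x1_J,h\rangle/w_J$. Then $\sum w_Ju_J=0$ and $\sum w_Ju_J^2=G=c\operatorname{tr}X^2$ with $c>0$. It follows that $r\ge m+1$. On the other hand, $2r\le n=m+r+1$. So there are $m+1$ blocks of size two. Finally $k=m$, which means $F_x=0$. This is case (ii), and Theorem 2 is proved. ∎

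## V. SUMMARY

We have classified the finite IC measurements on $\mathbb C^d$ whose optimal Hilbert–Schmidt MSE is unitarily invariant. After reduction, they are the equal-weight mixtures of mutually unbiased measurements described in Theorem 1. None improves on the error formula of a complete set of MUB. For finite measurements, exact invariance is therefore incompatible with the efficiency of the covariant measurement near pure states.

We have not proved Zhu's conjecture in every dimension. What remains of it is exactly the question of whether a complete family of mutually unbiased ETFs can have $d<N<d^2$.

## APPENDIX A: PROOF OF LEMMA 5

### 1. Absence of planes

We first show that *a generic point of $S$ lies on no linear subspace of dimension at least two on which $\Phi$ is locally constant.*

Suppose otherwise. For $\xi,\eta$ in a common block of a block partition, consider the linear forms $y\mapsto x_\eta y_\xi-x_\xi y_\eta$ on $V$. By (P3), there is one block partition for which these forms have rank at most $m-2$ for all $x\in S$. For generic $x\in V$, their common kernel lies in $\ker F_x=\mathbb Cx$, so their rank is $m-1$.

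Choose $m-1$ of them that are generically independent on $V$. Among these, choose a subfamily $l_1^x,\dots,l_b^x$ that is minimally dependent at the generic point of $S$. Each $l_i^x$ lies in the fixed plane $E_i$ spanned by its two coordinate forms.

Consider the tuples $(l_i)\in\bigoplus E_i$ with $\sum l_i=0$, all $l_i\ne0$, and rank $b-1$. They form a nonempty open subset of a linear space defined over $\mathbb R$. The pairs $((l_i),x)$ with all $l_i(x)=0$ form a vector bundle over this set, and hence a real irreducible variety.

The image of this variety in $V$ contains the generic point of $S$. It also lies in the proper subvariety where the $l_i^x$ are dependent, because $l_i(x)=0$ implies $l_i^x\in\mathbb Cl_i$. Its closure is therefore $S$, so $S$ is real, a contradiction.

### 2. The fibers of $\Phi$ on $S$

Near a generic point, $\Phi(S)$ is a manifold $\mathcal M$. Since $\dim\ker F_x\ge3$ on $S$, the fibers $\Sigma$ of $\Phi|_S$ have dimension $q\ge2$. By Eq. (7), $\Sigma$ lies in the linear space $L=V\cap(T\mathcal M)^\perp$, where the tangent space is taken at $\Phi(\Sigma)$. We have $\dim L=q+1$.

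The fiber $\Sigma$ is part of an algebraic hypersurface of $L$. Otherwise it is Zariski dense in $L$, so $L\subseteq S$ and $\langle L,F_xL\rangle=0$ on $\Sigma$, and hence on $L$. Writing $\langle1_J,\cdot\rangle|_L=c_J\ell_J$ for the classes of $L$, this says

$$
\sum_Jc_J\frac{\ell_J(y)\ell_J(y')}{\ell_J(x)}=0\qquad(x,y,y'\in L).
$$

All $c_J$ then vanish. By (P1) and (P3), $\Phi$ is locally constant on $L$, contrary to part 1. We may thus take $\Sigma$ to be an open piece of the smooth locus of an algebraic cone.

Next, the form $\gamma(y,y')=\langle y/x,y'/x\rangle$ is generically nondegenerate on $T_x\Sigma$. To see this, choose coordinates $x_1,\dots,x_q$ that are algebraically independent on $\Sigma$. Expand every $x_\xi$ as an iterated Puiseux series in them, with leading exponent $\nu_\xi\in\mathbb Q^q$. The Gram matrix of the fields $x_i\partial_i$ has leading term $\sum_\xi w_\xi\nu_\xi\nu_\xi^{\mathsf T}$, which is positive definite.

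Let $\hat\Sigma$ be the level set of $\langle1,\log x\rangle$ in $\Sigma$. Its tangent space is the $\gamma$-orthogonal complement of $x$, and $\gamma(x,x)=1$. So $\gamma$ is nondegenerate on $T_x\hat\Sigma$ as well.

Let $\omega$ be a conormal field of $\Sigma$ in $L$. Define the shape operator $K$ on $T_x\hat\Sigma$ by

$$
\gamma(Ky,y')=-(\partial_y\omega)(y').\tag{A1}
$$

### 3. The shape operator is generically nonderogatory

If $\det K\equiv0$ on $\Sigma$, the Gauss map of the projectivized hypersurface has positive-dimensional fibers. Its general fibers are linear [18], which contradicts part 1.

Suppose next that $K$ has, on an open set, an eigenvalue $\mu\ne0$ with an eigenspace of dimension at least two. Define

$$
\sigma:\hat\Sigma\to L^*,\qquad\sigma_x=\langle1/x,\cdot\rangle|_L-\omega/\mu.
$$

Then $\sigma_x(x)=1$ and $\sigma_x(T_x\hat\Sigma)=0$, so $(d\sigma)(x)=0$. By Eq. (A1), $d\sigma$ maps the eigenspace into the line $\mathbb C\omega$. Hence $\sigma$ has positive-dimensional fibers.

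The equations $\sigma_x(x)=1$ and $(d\sigma)(x)=0$ show, by counting dimensions, that a generic fiber is a hypersurface in an affine subspace not containing $0$. Cut it with a transversal affine plane $\mathcal P$ in that subspace. We obtain a curve $\Gamma\subset\mathcal P$ on which both $\Phi$ and $\langle1,\log x\rangle$ are constant.

If $\Gamma$ were a line or were Zariski dense in $\mathcal P$, then $\Sigma$ would locally contain a linear subspace excluded by part 1. So $\Gamma$ is part of an irreducible algebraic curve of degree at least two. The form $d\log x$ on this curve takes values in $W_0$. At each point of its smooth projective model, the vector of orders $\nu=(\operatorname{ord}x_\xi)$ therefore lies in $W_0$. In particular $\langle1,\nu\rangle=0$, so no coordinate vanishes at a finite point.

Consider a class $J$ of the span of $\mathcal P$ whose form $\ell_J$ is nonconstant on $\mathcal P$. This form has a zero on the curve, necessarily at infinity. Let $J'$ be the set of coordinates that are not affine functions of $\ell_J$ on $\mathcal P$. At that zero, $\nu=\alpha1_J-\beta1_{J'}$ with $\alpha,\beta>0$. Hence

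$$
\alpha\Pi(J)=\beta\Pi(J').\tag{A2}
$$

In particular, $J'$ is nonempty.

Let $J_*$ be the set of all coordinates that are nonconstant on $\mathcal P$. It consists of $J'$ and the classes parallel to $J$, which all have the same $J'$. By Eq. (A2), $\Pi(J_*)$ is a positive multiple of $\Pi(J)$, and this holds for every nonconstant class $J$. So $\langle1_{J_*},x\rangle$ is a multiple of two nonproportional forms on $\mathcal P$, and it vanishes there.

By (P1), $\Pi(J_*)$ is proportional to $I$. The same then holds for every class, including the constant class if there is one. By (P3), $\Phi$ is locally constant on the span of $\mathcal P$. This contradicts part 1.

### 4. Splitting the family

Parametrize $\mathcal M$ by $\Psi(u)$, and fix a complement of its tangent space in $V$. Near the base point in $V$ we can write

$$
\Phi=\Psi(u)+z^{a+1}\zeta,\qquad a\ge0,\tag{A3}
$$

where $\zeta$ takes values in that complement and is nonzero on $S$. The second term is not identically zero, because $d\Phi$ has generic rank $m-1>\dim\mathcal M$. Complete $(u,z)$ to local coordinates $(u,v,z)$ with $v\in\mathbb C^q$.

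Equation (7) gives $\langle x,\zeta\rangle=\langle x,\partial_v\zeta\rangle=0$ on $S$, so $\langle\partial_vx,\zeta\rangle=0$ there. Since $\zeta\notin T\mathcal M$, we may take $\omega=\langle\zeta,\cdot\rangle|_L$.

Choose fields $y_1,\dots,y_{q-1}$ in the span of the $\partial_v$ that form a basis of $T_x\hat\Sigma$ on $S$. Let $g_i$ be the projection of $y_i/x$ onto $W_0$. By part 2, the $g_i$ span a nondegenerate subbundle $\mathcal N$. From $Q(y/x)=y/x-F_xy$ and Eq. (A3),

$$
\begin{aligned}
A_xg_i&=-Q(xF_xy_i)=O(z^{a+1}),\\
\langle g_j,A_xg_i\rangle&=-z^{a+1}\langle y_j,\partial_{y_i}\zeta\rangle+O(z^{2a+2}).
\end{aligned}
$$

In orthonormal frames of $W_0=\mathcal N^\perp\oplus\mathcal N$, we therefore have

$$
A^0=\begin{pmatrix}C_1&z^{a+1}b\\z^{a+1}b^{\mathsf T}&z^{a+1}C_2\end{pmatrix},\tag{A4}
$$

where $C_2|_S$ represents $K$.

We now bound the pole of $C_1^{-1}$. Over the local ring at the generic point of $S$,

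$$
\operatorname{coker}A_x\cong\mathbb C^n/(V+xW)\cong\mathbb C^n/(V/x+W)\cong\operatorname{coker}F_x,
$$

with scalars extended to that ring. By Eq. (A3), the Smith form of $F_x$ has one entry $z^a$, exactly $q$ entries divisible by $z^{a+1}$, and otherwise units. By Eq. (A4), $A_x\equiv C_1\oplus0_q$ modulo $z^{a+1}$. Comparing the cokernels modulo $z^{a+1}$ shows that $C_1$ has nullity at most one on $S$ and that $z^aC_1^{-1}$ is holomorphic at a generic point of $S$.

The graph of a map $\Xi:\mathcal N\to\mathcal N^\perp$ is stable under $A^0$ if

$$
\Xi=z\,(z^aC_1^{-1})\,(\Xi C_2+\Xi b^{\mathsf T}\Xi-b).
$$

The implicit function theorem provides a holomorphic solution $\Xi=O(z)$. The graph is nondegenerate, and $A^0$ acts on it as $z^{a+1}(C_2+O(z))$. This summand is tame by part 3 and Lemma 4(a).

On the orthogonal complement of the graph, $A^0$ reduces to $C_1$ along $S$. This matrix is nonderogatory, by the nullity bound and Lemma 3(b). So this summand is also tame. ∎

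## APPENDIX B: PROOF OF LEMMA 6

### 1. The block partition

By Eq. (7), the fiber of $\Phi$ through a generic $x\in V$ lies in the orthogonal complement of the tangent space to the image of $\Phi$. The two have the same dimension, so the fiber is open in $\ker F_x$. By (P3), the classes of this subspace form a block partition. Fix a partition that occurs for a Zariski dense set of $x$. For these $x$, the space $\ker A_x=\ker B_x^{\mathsf T}$ lies in $\mathcal B$, and its elements separate the blocks.

We use the following observation twice. Suppose $B_x$ has constant rank along a manifold, $g\in\ker B_x^{\mathsf T}$, and $h\in\ker B_x$. Differentiating $B_xh=0$ gives

$$
\langle gh,y\rangle=\langle g,B_yh\rangle=0\tag{B1}
$$

for every tangent vector $y$. Also, $B_xh$ is the function of block averages of $xh$. So whenever $gh\in W$, we have $gh\in R$ and $B_x(gh)=gB_xh=0$.

Apply this with the manifold open in $V$. Then $\ker B_x$ is stable under multiplication by $\ker B_x^{\mathsf T}$, and hence by all of $\mathcal B$. Let $R_J$ be the space of elements of $R$ supported on $J$. Every $B_y$ annihilates $R_J$, so $\ker B_x=\bigoplus_JR_J$.

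Let $R'$ be the orthogonal complement of this kernel in $R$, so that $k=r-\dim R'$. By Eq. (10), the coefficient of $t^k$ in $\chi$ is

$$
\pm\det(G_x|_{R'})\prod_J\det(D_x|_{R_J}),
$$

where the restrictions are compressions. This coefficient is nonzero and invariant. The factor belonging to $J$ depends only on $x|_J$. Since $k\ge2$, there is a nonzero $g\in\ker A_x$ vanishing on $J$, and then $gx\in V$ is a nonzero vector vanishing on $J$. By (P2), the factor is constant, so $R_J=0$.

Thus $B_x$ is generically injective, $k=r-e$, and $\det G_x$ is a nonzero invariant polynomial. Let $S$ be a component of its zero set.

### 2. The matrix $B_x$ is generically injective on $S$

Suppose not. Take a minimal union $Y$ of blocks such that, for generic $x\in S$, some nonzero $h\in\ker B_x$ is supported on $Y$. The existence of such an $h$ defines a proper subvariety of $V$ and depends only on $x|_Y$. Since $S$ is a component of this subvariety, (P2) shows that no nonzero vector of $V$ vanishes on $Y$.

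At a generic $x\in S$ we have $\dim\ker B_x^{\mathsf T}\ge k+1\ge3$. By Eq. (B1) applied to $S$, the elements $g$ of this kernel with $gh\in W$ form a subspace of dimension at least two.

For such a $g$ and a block $J\subseteq Y$, the vector $(g-g|_J)h\in\ker B_x$ is supported on $Y\setminus J$, so it is zero by minimality. Since $h$ is nonzero on every block of $Y$, the function $g$ is constant on $Y$. Some nonzero $g$ in the subspace therefore vanishes on $Y$. So does $gx\in V$, a contradiction.

### 3. The nullity of $G_x$

Take a generic $x\in S$ and put $L=V\cap\mathcal Bx$. At every torus point $x'\in L$ we have $\ker B_{x'}^{\mathsf T}=L/x'$, so $B_{x'}$ is injective. The nullity of $G_{x'}$ is then

$$
\dim(\operatorname{im}B_{x'}\cap\ker B_{x'}^{\mathsf T}).
$$

This is also the nullity of the form $\langle y/x',y'/x'\rangle$ on $L$. Up to sign, that form is the differential of the map $x'\mapsto\langle1/x',\cdot\rangle|_L$, which has finite fibers by Lemma 2.

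The variety $S\cap L$ has codimension at most one in $L$ at $x$. If the nullity were at least two on $S$, the restriction of the map to $S\cap L$ would have a noninjective differential at all its smooth torus points. It would then have positive-dimensional fibers, a contradiction. ∎
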